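\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[margin=2.84cm]{geometry}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Strategic Contention Resolution without Backoff:\\ the Threshold is $k^2$ Players on $k$ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategic Contention Resolution without Backoff}
\institute{}
\maketitle

\begin{abstract}
In a \textit{contention game}, $n$ selfish players share $k\geq 2$ slotted multiple-access channels, and each of them minimizes the expected time until her single packet gets through, her expected \textit{latency}. The simplest protocol never backs off: in every slot, every pending player transmits on a uniformly random channel. We ask for how many players this protocol is an equilibrium. The answer was known for $k=2$, and for $k=3$ with at most five players.

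We prove that for every $k\geq2$ it is an equilibrium if and only if $n\leq k^2$, under both \textit{acknowledgement-based} and \textit{ternary} feedback. We then study the game beyond this threshold. We show, non-constructively, that an anonymous, acknowledgement-based equilibrium with finite expected latency exists for all $n$ and all $k\geq 2$. For ternary feedback and $2\leq k\leq\sqrt n$, we show that every anonymous equilibrium that treats the channels equally and depends only on the public feedback has expected latency $\exp\big((1+o(1))\sqrt{2n-k^2}\big)$ as $n\to\infty$.

\keywords{Contention resolution, Multiple channels, Memoryless protocol, Equilibrium threshold, Game theory}
\end{abstract}

\section{Introduction and Motivation}

Medium access protocols deal with congestion by telling users to back off. A selfish user has little reason to comply, since a slot in which she is silent is a slot in which she cannot succeed. When several channels are available, a protocol need not ask for silence at all, because the users can separate themselves by their choice of channel. Christodoulou, Melissourgos and Spirakis \cite{CMS18} studied the protocol $f^k$ in which every pending player transmits in every slot, on one of the $k$ channels chosen uniformly at random. It needs no identities, no memory, no clock and no knowledge of the number $n$ of players. They showed that $f^2$ is an equilibrium for $n\leq4$, and that $f^3$ is an equilibrium for $n\leq 5$. They also found that $f^2$ fails for $n\geq5$, because a player then \textit{prefers} to be silent for a slot, in the hope that a competitor will leave.

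In this paper we ask how crowded $k$ channels must be before a selfish player backs off of her own accord. One might expect this to happen at a constant number of players per channel, which is where backing off starts to improve the throughput. We show that it happens exactly when there are more than $k$ players per channel.

A rough calculation suggests the order of magnitude. A transmission is about $n/k$ times more likely to meet exactly one competitor than to meet none. If it meets none, the player saves all her remaining latency. If it meets exactly one, she keeps that competitor in the game, which raises her remaining latency by a fraction of about $1/k$. The two effects balance at $n\approx k^2$. The exact threshold needs more care. No closed form for the latency of $f^k$ is known when $k\geq3$, and at $n=k^2$ the terms that are exponential in $k$ cancel, so that polynomial corrections decide the outcome.

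\subsection{Our results}

Following \cite{CMS18}, we call an anonymous equilibrium protocol with finite expected latency \textit{FIN-EQ}.

Section \ref{sec:ack} concerns acknowledgement-based protocols. Our main result (Theorem \ref{thm:main}) is that, for every $k\geq2$, protocol $f^k$ is an equilibrium if and only if $n\leq k^2$. The threshold does not depend on the feedback. Up to $k^2$ players, a deviator gains nothing even if she sees all past actions, and above $k^2$ she gains by skipping the first slot. We also determine the latency of $f^k$ up to a factor of $2$, and up to an additive error of $k/4$. We then prove that an acknowledgement-based FIN-EQ protocol exists for every $n$ and every $k\geq2$ (Theorem \ref{thm:exist}). This settles the existence part of the first open problem of \cite{CMS18}; the proof does not give an explicit protocol.

Section \ref{sec:ter} concerns ternary feedback and \textit{public} protocols, in which every channel receives the same probability and this probability depends only on the feedback announced so far. For $n\geq k^2$ and $k\geq 2$, every public equilibrium has expected latency $\exp((1+o(1))\sqrt{2n-k^2})$ (Theorem \ref{thm:ter}). Below the threshold, the logarithm of the latency of $f^k$ is $n/k+O(\log k)$. Thus $k^2$ also marks a change in the value of a channel. Within the class of public protocols, $o(\sqrt n)$ channels give the same leading exponent as two channels.

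\subsection{Related work}

Fiat, Mansour and Nadav \cite{FMN07} studied the single-channel game with ternary feedback. Their time-independent equilibrium transmits with probability $\Theta(1/\sqrt m)$ when $m$ players are pending and has exponentially long delays. They also gave an equilibrium with a deadline that finishes in linear time with high probability. Transmission costs were added in \cite{CLP14}. For one channel with acknowledgements only, Christodoulou et al.\ \cite{CGNRS16} found a FIN-EQ protocol for two players, and proved that no age-based or backoff protocol is FIN-EQ for any $n\geq2$; see also \cite{CGNRS17}. Deterministic protocols for adversarially selected players are studied in \cite{CCKK23}.

The work closest to ours is \cite{CMS18}, whose model we use. Besides the cases of $f^k$ mentioned above, it treats ternary feedback on two channels, where it gives the estimate $e^{\Theta(\sqrt n)}$ for the latency of the history-independent equilibrium. Theorem \ref{thm:ter} supplies the constant in the exponent, its dependence on $k$, and the extension to protocols that depend on the public history.

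We borrow three ideas. Checking an equilibrium against a deviator who knows the number of pending players, and refuting one by skipping the first slot, both come from \cite{CMS18}. Obtaining an equilibrium as a limit of equilibria of truncated games is a classical method \cite{FL83}. Bounding all equilibria through their extreme continuation values is standard in repeated games \cite{APS90}.

\section{The Model and Definitions}

\paragraph{Game structure.} There are $n\geq2$ players, $k\geq2$ channels and time slots $t=1,2,\dots$. At first every player is \textit{pending}. In each slot, each pending player either stays idle or transmits on one channel. A player who is alone on her channel succeeds and leaves, and all other players remain pending. The \textit{latency} of a player is the slot in which she succeeds. She minimizes its expectation. Throughout, $q=1-1/k$.

\paragraph{Transmission protocols.} A \textit{protocol} maps what a pending player has observed to a distribution on her $k+1$ actions. In an \textit{acknowledgement-based} protocol she observes only her own past actions and the fact that she is still pending. Under \textit{ternary feedback}, in the sense of \cite{CMS18}, she is also told the number of pending players after every slot. We call the sequence of these numbers the \textit{public history}. A protocol is \textit{anonymous} if all players run it, with independent randomness and without identities.

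\paragraph{Equilibria.} Fix a player, Alice, and let the others follow an anonymous protocol $f$. A history is \textit{feasible} if, for some behaviour of Alice, it occurs with positive probability and leaves her pending. Protocol $f$ is an \textit{equilibrium} if, after every feasible history of her observations, following $f$ minimizes her conditional expected latency. It is \textit{FIN-EQ} if, in addition, her expected latency is finite.

\paragraph{Balls and bins.} Throw balls $1,2,\dots$ independently and uniformly into $k$ bins. A \textit{singleton} is a bin with exactly one ball. Let $S_j$ be the number of singletons after $j$ balls, and let $R_j=j-S_j$. The difference $R_j-R_{j-1}$ is $0$ if ball $j$ lands in an empty bin, $2$ if it lands in a singleton, and $1$ otherwise. Let $Y_j$ be the number of singletons after $j$ balls in the same experiment with $k-1$ bins.

\section{Equilibrium for Acknowledgement-based Protocols}\label{sec:ack}

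\subsection{Nash equilibrium conditions}

\begin{tcolorbox}
\textbf{\underline{Protocol $f^k$}} (\cite{CMS18}): In every slot, each pending player transmits on a channel chosen uniformly at random, independently of the past.
\end{tcolorbox}

Let $F_m$ be the expected latency of a player when $m$ players use $f^k$. The sequence $F_m$ is non-decreasing. Indeed, if all channel choices are drawn in advance, then an additional player can only enlarge the set of pending players in every slot. For $m\geq2$ define
\begin{equation}\label{eq:phi}
\Phi_m=(k-1)\,\E\big[F_{m-Y_{m-1}}\big]-(m-1)\,\E\big[F_{m-Y_{m-2}}-F_{m-1-Y_{m-2}}\big].
\end{equation}

\begin{lemma}[Equilibrium conditions]\label{lem:char}
(a) If $\Phi_m\geq0$ for all $2\leq m\leq n$, then $f^k$ is an equilibrium, even if a deviator observes all past actions.\\
(b) If $\Phi_n<0$, then a player strictly gains by staying idle in slot $1$ and following $f^k$ afterwards.
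\end{lemma}

\begin{proof}
Suppose that $m\geq2$ players are pending, and that Alice follows $f^k$ from the next slot on. If she transmits now, her expected future latency is $F_m$, whichever channel she uses. Let it be $F_m+D_m$ if she stays idle. We compare staying idle with transmitting on channel 1.

With probability $q^{m-1}$ no other player uses channel 1, and staying idle costs her an extra $\E[F_{m-Y_{m-1}}]$. With probability $(m-1)q^{m-2}/k$ exactly one other player uses it, and staying idle saves her $\E[F_{m-Y_{m-2}}-F_{m-1-Y_{m-2}}]$. Otherwise her choice has no effect. Hence $D_m=q^{m-2}\Phi_m/k$, which proves (b).

In case (a) we have $D_m\geq0$ for $2\le m\leq n$, and staying idle does not help when $m=1$. Let Alice behave arbitrarily, let $T$ be her latency, and let $m_t$ be the number of pending players after slot $t$. Then $\min\{T,t\}+F_{m_t}\mathbf 1\{T>t\}$ is a submartingale with respect to the full history. Therefore $F_n\leq\E[\min\{T,t\}]+F_n\Pr(T>t)$. If $\E[T]$ is finite, letting $t\to\infty$ gives $F_n\leq \E[T]$. The same argument applies after any history.
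\end{proof}

For $k=2$ we have $F_1=1$ and $F_m=2^m/m$ for $m\geq2$ \cite{CMS18}. This gives $\Phi_2=0$, $\Phi_3=2/3$ and $\Phi_m=2^{m-1}(4/m-1)$ for $m\geq4$, and recovers the known threshold $4$. \textit{From here until Theorem \ref{thm:main} we assume that $k\geq3$.}

The two expectations in (\ref{eq:phi}) involve different numbers of balls. The next lemma removes this difference. Put
\[
\psi_m(j)=(k-1)F_j-(m-1)(F_j-F_{j-1}).
\]

\begin{lemma}\label{lem:dom}
Let $m\geq2$ and $I=m-Y_{m-2}$.\\
(a) If $(m-1)(F_j-F_{j-1})\leq(k-1)F_{j-1}$ for all $2\leq j\leq m$, then $\Phi_m\geq0$.\\
(b) If $m\geq3k-4$, then $I\geq m-k+2$ and $\Phi_m\geq\E[\psi_m(I)]$.
\end{lemma}

\begin{proof}
Since $Y_{m-1}\leq Y_{m-2}+1$, we have $F_{m-Y_{m-1}}\geq F_{I-1}$. This proves (a).

For (b), put $N=m-2\geq3k-6\geq k$. With this many balls the $k-1$ bins cannot all be singletons, so $Y_N\leq k-2$. As $F$ is non-decreasing, it remains to show that $Y_N$ stochastically dominates $Y_{N+1}$. Let $A(N,s)$ count the placements of $N$ labelled balls in $k-2$ bins that have $s$ singletons. The last ball takes the number of singletons from $s+1$ to $s$ by landing in a singleton, and from $s$ to $s+1$ by landing in an empty bin. Conditioning on its bin, we get
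\[
\Pr(Y_N>s)-\Pr(Y_{N+1}>s)=\frac{N\,A(N-1,s)-A(N,s)}{(k-1)^N}.
\]
Since $N>2(k-2)$, every placement counted by $A(N,s)$ has a bin with at least three balls. Hence at least $N-2(k-3)\geq k$ of its balls lie in such bins, and removing one of them leaves $s$ singletons. Counting the pairs of a placement and such a ball gives $kA(N,s)\leq N(k-2)A(N-1,s)$. So the numerator above is non-negative.
\end{proof}

\subsection{The expected latency of $f^k$}

We use the following notation:
\begin{gather*}
a_j=q^{1-j},\qquad \mu_j=\E[S_j]=\frac j{a_j},\qquad \sigma_j=\E[Y_{j-1}]=(j-1)\Big(1-\frac1{k-1}\Big)^{j-2},\\
z_j=a_j\sigma_j=\frac{j-1}{q}\Big(1-\frac1{(k-1)^2}\Big)^{j-2},\\
h(N)=\Big(1-\frac1N\Big)^{N-1},\qquad \kappa=k(k-1),\qquad Z=\kappa\, h\big((k-1)^2\big).
\end{gather*}
The function $h$ is decreasing. We also use the standard bounds $\frac1{x-1/2}\leq\ln\frac x{x-1}\leq\frac1{x-1}$ for $x>1$.

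\begin{fact}\label{fact}
(a) $\sigma_j\leq(k-1)h(k-1)\leq k/e$ and $z_j\leq Z$. Also, $\sigma_j$ decreases for $j\geq k$.\\
(b) $\E[S_j(S_j-1)]=\mu_j\sigma_j$. If $k\geq4$, then $\E[S_j(S_j-1)(S_j-2)]\leq\mu_j\sigma_j\,k/e$.\\
(c) If $k\geq6$, then $Z\leq0.376\kappa$, and $\sigma_j\leq0.024$ for all $j\geq k^2-1$.
\end{fact}

\begin{proof}
For $N\geq2$, the expected number $i(1-1/N)^{i-1}$ of singletons for $i$ balls in $N$ bins attains its maximum $Nh(N)$ at $i=N$, and decreases afterwards. Moreover,
\[
\ln\frac{Nh(N)}{N+1}\leq-(N-1)\Big(\frac1N+\frac1{2N^2}\Big)-\frac1N+\frac1{2N^2}\leq-1 .
\]
Taking $N=k-1$ and $N=(k-1)^2$ gives (a). Given that some specified balls are alone, the other balls are uniform on the other bins. Together with the case $N=k-2$, this gives (b). For (c), note that $h(25)<0.376$, and that for $k\geq 6$
\[
\sigma_{k^2-1}\leq k^2e^{-(k^2-3)/(k-3/2)}\leq k^2e^{-k-4/3}\leq36e^{-22/3}<0.024. \qedhere
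\]
\end{proof}

It is convenient to work with the total latency $G_j=jF_j$, where $G_0=0$, and with its increments $\Delta_j=G_j-G_{j-1}$. For a sequence $U$ with $U_0=0$, write $(LU)_j=U_j-\E[U_{R_j}]$. Conditioning on the first slot gives
\begin{equation}\label{eq:rec}
(LG)_j=j .
\end{equation}

\begin{lemma}[Comparison]\label{lem:comp}
Let $U_0=0$. If $LU$ is non-negative on $\{0,\dots,m\}$, then so is $U$. If $LU$ is non-decreasing, then so is $U$.
\end{lemma}

\begin{proof}
Let $m_0=j,m_1,m_2,\dots$ be the numbers of pending players under $f^k$. This chain is non-increasing and reaches $0$ in finite expected time, so $U_j=\E\big[\sum_{t\geq0}(LU)_{m_t}\big]$. The first claim follows at once. The second follows from the coupling that showed $F$ to be non-decreasing.
\end{proof}

We compare $G$ with the geometric sum
\[
B_j=a_1+\dots+a_j=ka_j-(k-1),
\]
and we write $C_j=G_j-B_j$ and $c_j=C_j-C_{j-1}=\Delta_j-a_j$ for the errors. Since $a_{j-s}=a_jq^s$ and $j=a_j\E[S_j]$,
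\[
d_j:=(LC)_j=a_j\,\E\big[S_j-k(1-q^{S_j})\big].
\]
The quantity $s-k(1-q^s)$ is non-negative. By the Bonferroni inequalities it lies between $\binom s2/k-\binom s3/k^2$ and $\binom s2/k$. Fact \ref{fact}(b) and $1-\frac1{3e}>\frac78$ now give
\begin{equation}\label{eq:d}
0\leq d_j\leq\frac{\mu_jz_j}{2k},\qquad\text{and}\qquad d_j\geq\frac78\cdot\frac{\mu_jz_j}{2k}\quad\text{if }k\geq4 .
\end{equation}
The operator $L$ maps the sequence $U_j=j$ to $\mu_j$. Hence Lemma \ref{lem:comp} yields
\begin{equation}\label{eq:C}
0\leq C_j\leq\frac{jZ}{2k}.
\end{equation}
We also need bounds on the increments. We first prove coarse ones, and then feed them back into the recurrence.

\begin{lemma}\label{lem:coarse}
For every $j\geq1$, $\ \frac34a_j\leq\Delta_j\leq2a_j-1$.
\end{lemma}

\begin{proof}
Let $\beta_j=(LB)_j-(LB)_{j-1}=a_j-\E[B_{R_j}-B_{R_{j-1}}]$. Suppose that the first $j-1$ balls leave $S$ singletons and $H$ empty bins. Then $B_{R_j}-B_{R_{j-1}}$ is $0$ with probability $H/k$, it is $a_j(q^S+q^{S-1})$ with probability $S/k$, and it is $a_jq^S$ otherwise. Therefore
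\[
\beta_j=a_j\,\E\big[q^SH/k\big]+a_j\,\E\big[1-q^S-Sq^{S-1}/k\big].
\]
A given bin is empty with probability $1/a_j$. So the first term equals $\E[q^{Y_{j-1}}]$, which lies in $[1-\sigma_j/k,\,1]$. The expression in the second expectation is the probability of at least two successes in $S$ trials of probability $1/k$, and so it lies in $[0,\binom S2/k^2]$. By Fact \ref{fact}(b), the second term is at most $(j-1)\sigma_{j-1}/(2\kappa)$. Comparing consecutive values shows that this bound is largest at $j=2k-1$, where it equals
\[
\frac{2k-3}{k}\,h(k-1)^2\leq\frac{(2k-3)k}{(k-1)^2e^2}\leq\frac9{4e^2}<\frac13 .
\]
We conclude that $1-\sigma_j/k\leq\beta_j\leq4/3$.

The upper bound shows that $L(G-\frac34B)$ is non-decreasing, so $\Delta_j\geq\frac34a_j$ by Lemma \ref{lem:comp}. Next, let $U_j=2B_j-j-G_j$. The increments of $LU$ are
\[
2\beta_j-(\mu_j-\mu_{j-1})-1=\E[R_j-R_{j-1}]-2(1-\beta_j)\geq\frac{2\mu_{j-1}}k-\frac{2\sigma_j}k\geq0 .
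\]
So $U$ is non-decreasing, that is, $\Delta_j\leq2a_j-1$.
\end{proof}

\begin{lemma}\label{lem:fine}
For every $j\geq1$ we have $|c_j|\leq Z/2$ and
\[
-\frac{\sigma_jZ}2\leq c_j\leq\frac{(1+\sigma_j)z_j}{2k}+\frac{\sigma_jZ}2 .
\]
\end{lemma}

\begin{proof}
The identity $(LC)_j=d_j$ can be written as $\sum_{i=0}^{j-1}\Pr(S_j>i)\,c_{j-i}=d_j$. Let $P=\Pr(S_j>0)$. By the Cauchy--Schwarz inequality, $P\geq\mu_j^2/\E[S_j^2]=\mu_j/(1+\sigma_j)$. With $\omega_i=\Pr(S_j>i)/P$ we obtain
\begin{equation}\label{eq:deconv}
c_j=\frac{d_j}P-\sum_{i=1}^{j-1}\omega_ic_{j-i},\qquad 0\leq\frac{d_j}P\leq\frac{(1+\sigma_j)z_j}{2k},\qquad\sum_{i=1}^{j-1}\omega_i=\frac{\mu_j}P-1\leq\sigma_j .
\end{equation}
Lemma \ref{lem:coarse} gives $c_{j-i}\geq-qa_j/4$ for $i\geq1$. Hence
\[
c_j\leq z_j\Big(\frac{1+\sigma_j}{2k}+\frac q4\Big)\leq\frac Z2 .
\]
For the last step, the bracket is at most $\frac14+\frac1{4k}+\frac1{2e}<\frac12$ when $k\geq4$. When $k=3$ it is at most $\frac12$, because $\sigma_j\leq1$.

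Substituting this upper bound in (\ref{eq:deconv}) gives $c_j\geq-\sigma_jZ/2$. So $c_j\geq-Z/2$ if $\sigma_j\leq1$. If $\sigma_j>1$, then $c_j\geq-a_j/4\geq-z_j/4\geq-Z/2$. Finally, substituting $c_{j-i}\geq-Z/2$ in (\ref{eq:deconv}) gives the remaining inequality.
\end{proof}

\subsection{The threshold for $n$ players and $k$ channels}

We now determine the sign of $\Phi_m$. For $k\leq5$ we need the first few values of $F_j$, which are listed in Table \ref{tab}. They are computed one after the other from (\ref{eq:rec}) and the inclusion--exclusion formula (with $0^0=1$)
\[
\Pr(S_j=s)=\sum_{l=s}^{\min\{j,k\}}(-1)^{l-s}\binom ls\binom kl\frac{j!}{(j-l)!}\,\frac{(k-l)^{j-l}}{k^j}.
\]

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
$\ k\ $ & $F_1,F_2,\dots,F_{k^2+1}$\\ \hline
3 & 1, 1.500, 1.875, 2.363, 2.985, 3.819, 4.951, 6.506, 8.660, 11.661\\ \hline
4 & 1, 1.333, 1.600, 1.896, 2.244, 2.660, 3.161, 3.774, 4.529, 5.466, 6.636, 8.103, 9.950,\\
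  & 12.283, 15.240, 18.994, 23.773\\ \hline
5 & 1, 1.250, 1.458, 1.674, 1.914, 2.186, 2.497, 2.855, 3.270, 3.755, 4.323, 4.993, 5.785, 6.724,\\
  & 7.842, 9.175, 10.770, 12.681, 14.974, 17.732, 21.053, 25.057, 29.891, 35.733, 42.801, 51.361\\ \hline
\end{tabular}
\medskip
\caption{Expected latencies under $f^k$, to within $0.001$.}\label{tab}
\end{table}

\begin{lemma}\label{lem:small}
If $k\in\{3,4,5\}$ and $2\leq m\leq k^2$, then $\Phi_m\geq0$.
\end{lemma}

\begin{proof}
We have $F_2=k/(k-1)$, and Table \ref{tab} shows that $F_j\leq(1+1/k)F_{j-1}$ for $3\leq j\leq k^2$. So $F_j-F_{j-1}\leq F_{j-1}/(k-1)$ for $2\leq j\leq k^2$, and Lemma \ref{lem:dom}(a) covers $m\leq(k-1)^2+1$. Every larger $m$ satisfies $m\geq3k-4$, so Lemma \ref{lem:dom}(b) applies, with $I\geq3$. Then $F_I-F_{I-1}\leq F_I/(k+1)$, and $m-1\leq k^2-1$ gives $\psi_m(I)\geq0$.
\end{proof}

For larger $k$ we use the bound
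\begin{equation}\label{eq:psi}
\psi_m(j)\geq\frac{m-1}{j-1}\Big(\frac kmG_j-\Delta_j\Big)\qquad(2\leq j\leq m,\ m\geq k).
\end{equation}
To see it, note that $(j-1)(F_j-F_{j-1})=\Delta_j-F_j$, and so
\[
(j-1)\psi_m(j)=\big[(k-1)(j-1)+m-1\big]F_j-(m-1)\Delta_j.
\]
The bracket is at least $(m-1)kj/m$, because both are linear in $j$ and the inequality holds at $j=0$ and at $j=m$.

\begin{lemma}\label{lem:below}
If $k\geq6$ and $2\leq m\leq k^2-1$, then $\Phi_m\geq0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:coarse} and (\ref{eq:C}),
\[
(j-1)(F_j-F_{j-1})=\Delta_j-F_j\leq2(a_j-1)=\frac{2B_{j-1}}{k-1}\leq\frac{2(j-1)F_{j-1}}{k-1}.
\]
Thus Lemma \ref{lem:dom}(a) covers $m-1\leq(k-1)^2/2$. Every larger integer $m$ is at least $x_1=((k-1)^2+3)/2$, and $x_1\geq3k-4$ for $k\geq6$. By Lemma \ref{lem:dom}(b) and (\ref{eq:psi}), it is enough to show that $kG_j\geq m\Delta_j$ for $m-k+2\leq j\leq m$. Since $C_j\geq0$ and $c_j\leq Z/2\leq0.19\kappa$,
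\[
kG_j-m\Delta_j=(k^2-m)a_j-\kappa+kC_j-mc_j\geq(k^2-m)a_{m-k+2}-\kappa(1+0.19m).
\]
It therefore suffices to prove that
\[
Q(x)=\frac{(k^2-x)\,q^{-(x-k+1)}}{\kappa\,(1+0.19x)}\geq1\qquad\text{for real }x\in[x_1,k^2-1].
\]
We have $(\ln Q)'=\ln\frac1q-\frac1{k^2-x}-\frac1{x+100/19}$. As long as $k^2-x\geq x+100/19$, this derivative exceeds $\frac1k-\frac2x\geq0$. From that point on, $\ln Q$ is concave. Hence $Q$ attains its minimum at an endpoint.

For $k=6,7,8$, the value $Q(x_1)$ exceeds $1.03$, $1.19$, $1.44$, and the value $Q(k^2-1)$ exceeds $1.03$, $1.52$, $2.43$, respectively. For $k\geq9$ we have $k^2-x_1\geq5(1+0.19x_1)$ and $\ln\frac1q\geq\frac1{k-1/2}$, which give
\[
Q(x_1)\geq\frac{5e^{(k-3.5)/2}}{k(k-1)},\qquad Q(k^2-1)\geq\frac{5e^{k-1}}{k^4}.
\]
Both bounds exceed $1$ at $k=9$ and increase from there on.
\end{proof}

At $m=k^2$ the term $(k^2-m)a_j$ vanishes, and the sign is decided by the error $C_m$.

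\begin{lemma}\label{lem:at}
If $k\geq6$, then $\Phi_{k^2}>0$.
\end{lemma}

\begin{proof}
Let $m=k^2$ and $\xi_j=G_j/k-\Delta_j=C_j/k-q-c_j$. Since $q\leq\kappa/36$ and $c_j\leq0.19\kappa$, we have $\xi_j\geq-0.22\kappa$ for all $j$. We need a better bound for $j=m$.

The sequence $U_j=\binom j2$ satisfies $(LU)_j\leq(j-1)\mu_j$. Also, $z_j\geq(j-1)z_m/(m-1)$ for $j\leq m$. By (\ref{eq:d}), it follows that $d_j\geq\frac{7z_m}{16k(m-1)}(LU)_j$ for $j\leq m$. Lemma \ref{lem:comp} now gives $C_m\geq7kz_m/32$. Next, $z_m\geq\kappa/3$, because
\[
\ln\frac{z_m}\kappa=\ln\frac{k+1}{k-1}+(k^2-2)\ln\Big(1-\frac1{(k-1)^2}\Big)\geq\frac2k-\frac{k^2-2}{k(k-2)}=-1-\frac2{k(k-2)}\geq-\frac{13}{12}.
\]
By Lemma \ref{lem:fine} and Fact \ref{fact}(c),
\[
\xi_m\geq\Big(\frac7{32}-\frac{1.024}{12}\Big)z_m-\frac\kappa{36}-0.024\cdot0.19\kappa\geq0.012\kappa .
\]
In Lemma \ref{lem:dom}(b) we have $\Pr(I\neq m)\leq\sigma_{m-1}\leq0.024$ and $\frac{m-1}{I-1}\leq\frac{k+1}k\leq\frac76$. Hence, by (\ref{eq:psi}),
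\[
\Phi_m\geq0.976\cdot0.012\kappa-0.024\cdot\tfrac76\cdot0.22\kappa>0. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:above}
If $k\geq3$ and $m>k^2$, then $\Phi_m<0$.
\end{lemma}

\begin{proof}
For $k=3,4,5$, the value $\sigma_{k^2}$ is at most $1/16$, $0.052$, $0.033$, respectively. Together with Fact \ref{fact}, this shows that $\sigma_m\leq\sigma_{m-1}\leq1/16$ for all $k\geq 3$. Since $F$ is non-decreasing and $\Pr(Y_{m-2}=0)\geq1-\sigma_{m-1}$,
\begin{equation}\label{eq:up1}
\Phi_m\leq(k-1)F_m-(1-\sigma_{m-1})(m-1)(F_m-F_{m-1}).
\end{equation}
For $k\leq5$ and $m=k^2+1$, Table \ref{tab} shows that the right-hand side is less than $-1$.

In general, the right-hand side of (\ref{eq:up1}) is at most $kF_m-(1-\sigma_{m-1})\Delta_m$. We have $kF_m\leq(k^2a_m-\kappa)/m+Z/2$ by (\ref{eq:C}), and $\Delta_m\geq a_m-Z/32$ by Lemma \ref{lem:fine}. Moreover, $\sigma_{m-1}a_m=z_{m-1}/q\leq Z/q$. Therefore
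\begin{equation}\label{eq:up2}
\Phi_m\leq Z\Big(\frac1q+\frac{17}{32}\Big)-\frac{(m-k^2)a_m+\kappa}m .
\end{equation}
The last fraction increases with $m$, because it is at most $a_m$, while its numerator grows by more than $a_m$ when $m$ grows by one. So for each $k$ we need to check only the smallest remaining $m$. For $(k,m)=(3,11)$, $(4,18)$, $(5,27)$, $(6,37)$, the right-hand side of (\ref{eq:up2}) is less than $5.2-11$, $8.8-15.4$, $13.6-25.2$, $19.6-19.9$, respectively. For $k\geq7$ and $m=k^2+1$ it is at most $0.64k(k-1)-e^{k+1/2}/(k^2+1)$. This is negative for $k=7$, and hence for all larger $k$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\geq2$ and $n\geq2$. Under acknowledgement-based feedback, and also under ternary feedback, $f^k$ is an equilibrium protocol if and only if $n\leq k^2$. For every $n\geq2$, its expected latency satisfies
\[
\frac{B_n}n\leq F_n\leq\min\Big\{\frac{2B_n}n,\ \frac{B_n}n+\frac k4\Big\},\qquad\text{where } B_n=k\Big(\frac k{k-1}\Big)^{n-1}-(k-1).
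\]
\end{theorem}

\begin{proof}
For $k=2$, both claims follow from the formulas after Lemma \ref{lem:char}. For $k\geq3$, the threshold follows from Lemma \ref{lem:char} and Lemmata \ref{lem:small}--\ref{lem:above}. The latency bounds follow from (\ref{eq:C}), Lemma \ref{lem:coarse} and $Z\leq\kappa/2$.
\end{proof}

Call a protocol \textit{Aloha-type} if, in every slot and after every history, it assigns one fixed probability $p\leq1/k$ to each channel.

\begin{corollary}\label{cor}
For $k\geq2$, an Aloha-type FIN-EQ protocol exists if and only if $n\leq k^2$, and in that case $f^k$ is the only one.
\end{corollary}

\begin{proof}
Suppose that a FIN-EQ protocol has $p<1/k$. For every $t$, it keeps Alice idle during the first $t$ slots with positive probability. Doing so and then following the protocol must therefore be a best response. Thus her expected latency exceeds every $t$, a contradiction. So $p=1/k$, and Theorem \ref{thm:main} applies.
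\end{proof}

\subsection{FIN-EQ protocols for any number of players}

Beyond the threshold, finite latency is still attainable if the players may use their personal histories.

\begin{theorem}\label{thm:exist}
For every $k\geq2$ and $n\geq2$ there is an acknowledgement-based FIN-EQ protocol, with expected latency at most $q^{1-n}$.
\end{theorem}

\begin{proof}
A \textit{pattern} is a sequence $y\in\{0,1\}^{\mathbb N}$. A player with pattern $y$ transmits, while she is pending, in the slots with $y_t=1$, each time on a new uniformly random channel. Suppose that the other players draw their patterns independently from a measure $\nu$. Their behaviour is invariant under relabelling the channels separately in each slot. So the distribution of Alice's latency $T$ depends only on the slots in which she transmits, and it is enough to consider deviations to patterns. For her pattern $y$, let $J(y,\nu)=\E[T]$ and $J_t(y,\nu)=\E[\min\{T,t\}]$. We write $J(\nu,\nu)$ and $J_t(\nu,\nu)$ when $y$ is also drawn from $\nu$.

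Each of her transmissions succeeds with conditional probability at least $q^{n-1}$. Hence, if $y^t$ agrees with $y$ up to slot $t$ and equals $1$ afterwards,
\begin{equation}\label{eq:tail}
J(y^t,\nu)\leq J_t(y,\nu)+q^{1-n}\Pr\nolimits_{y,\nu}(T>t).
\end{equation}

The game with cost $\min\{T,H\}$, in which players choose the first $H$ entries of a pattern, is finite and symmetric. Every such game has a symmetric mixed equilibrium \cite{N51}. Let $\nu_H$ be one, with its patterns extended by ones. The space of patterns is compact, so a subsequence of $(\nu_H)$ converges weakly to some $\nu$. For $H\geq s$ and any $y$ and $t$,
\[
J_s(\nu_H,\nu_H)\leq J_H(\nu_H,\nu_H)\leq J_H(y^t,\nu_H)\leq J_t(y,\nu_H)+q^{1-n}\Pr\nolimits_{y,\nu_H}(T>t).
\]
The two outer expressions depend on finitely many slots, so the inequality between them also holds for $\nu$. Let $s\to\infty$. The case $t=0$ gives $J(\nu,\nu)\leq q^{1-n}$. Letting $t\to\infty$ gives $J(\nu,\nu)\leq J(y,\nu)$ whenever the latter is finite. Thus $\nu$-almost every pattern minimizes $J(\cdot,\nu)$.

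It remains to define the protocol after every history. If a player's pattern so far has positive $\nu$-probability, she continues according to $\nu$ conditioned on this prefix. Otherwise, she follows the lexicographically first extension of the prefix that minimizes $J(\cdot,\nu)$. This extension exists because $J(\cdot,\nu)=\sup_tJ_t(\cdot,\nu)$ is lower semicontinuous, so its minimizers among the extensions form a non-empty compact set. The choice does not change while she follows it, and its cost is finite by (\ref{eq:tail}). This protocol induces the measure $\nu$. After a feasible history, minimizing $J(\cdot,\nu)$ over the extensions is the same as minimizing the conditional expected latency. Hence the protocol is an equilibrium.
\end{proof}

\section{Equilibria for Ternary Feedback Protocols}\label{sec:ter}

We call an anonymous protocol \textit{public} if, in every slot, each pending player chooses each channel with the same probability $p\leq1/k$, where $p$ is a function of the public history. The dependence on that history is arbitrary; for example, it may involve deadlines. Protocols that use personal histories, or that favour some channels, are not covered in this section.

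\subsection{Nash equilibrium conditions}

Fix a public equilibrium. The \textit{value} of a feasible public history is Alice's expected future latency after it. With $m$ pending players the value lies in $[1,q^{1-m}]$, since she could transmit in every slot.

Consider a feasible history with $m\geq2$ pending players, value $v$ and probability $p$. Let $v_s$ be the value one slot later, if Alice is still pending and $s$ other players have left. Let $X$ be the number of other players on channel 1, and let $Y$ be the number of channels among $2,\dots,k$ that exactly one other player uses. Transmitting on channel 1 and staying idle cost her, respectively,
\[
v^{\rm tr}=1+\E[v_Y;X\geq1],\qquad v^{\rm id}=1+\E[v_Y;X\neq1]+\E[v_{Y+1};X=1].
\]
Here $\E[\,\cdot\,;A]$ denotes the expectation restricted to the event $A$. We have $p>0$, since otherwise she would transmit and succeed at once. Hence $v=v^{\rm tr}\leq v^{\rm id}$, that is,
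\begin{equation}\label{eq:ic}
\E[v_Y;X=1]\leq\E[v_Y;X=0]+\E[v_{Y+1};X=1],\qquad\text{with equality if }p<1/k .
\end{equation}
We write
\[
\rho=(m-1)p,\qquad\lambda=\frac\rho{1-p},\qquad\pi=\Pr(X=0)=(1-p)^{m-1},\qquad g=\Pr(X=1)=\lambda\pi .
\]
Then $e^{-\lambda}\leq\pi\leq e^{-\rho}$ and $\E[Y]=(k-1)g\leq(m-1)\pi$. Conditioned on not using channel 1, a player uses each other channel with probability $p/(1-p)\in[p,\frac1{k-1}]$. Computing the expected number of singletons gives, for $m\geq3$,
\begin{equation}\label{eq:Y}
\Pr(X\geq1,Y=0)\geq1-m\pi,\qquad\E[Y\mid X=1]\leq4m\pi,\qquad\E[Y\mid X=0]\leq\frac{kg}{1-p}.
\end{equation}

\begin{lemma}\label{lem:pubexist}
For all $k\geq2$ and $n\geq2$ there is a public equilibrium.
\end{lemma}

\begin{proof}
We choose a probability $p_m$ and a value $V_m$ for each number $m$ of pending players, starting with $p_1=1/k$ and $V_1=1$. Let $m\geq2$, let the others use $p\in(0,1/k]$, and charge Alice $V_j$ when the number of pending players, including her, drops to $j<m$. Let $V^{\rm tr}(p)$ be her expected cost if she always transmits until then, and $V^{\rm id}(p)$ her expected cost if she always stays idle. Both functions are continuous. The first is bounded, and the second tends to infinity as $p\to0$.

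If $V^{\rm tr}(1/k)\leq V^{\rm id}(1/k)$, take $p_m=1/k$. Otherwise take a point $p_m$ at which the two functions agree. Put $V_m=V^{\rm tr}(p_m)$. With these continuation values, every action in use costs $V_m$ and no action costs less. The argument of Lemma \ref{lem:char}(a) shows that this is an equilibrium.
\end{proof}

\subsection{The expected latency of public equilibria}

In this subsection $n\to\infty$. All error terms are uniform over $2\leq k\leq\sqrt n$, over public equilibria and over histories.

\begin{lemma}\label{lem:upper}
In a public equilibrium, every value is at most $\exp\big(\sqrt{2n-k^2}+o(\sqrt n)\big)$.
\end{lemma}

\begin{proof}
Let $M_m$ be the supremum of the values of feasible histories with at most $m$ pending players. Suppose that $M:=M_m>M_{m-1}$ and $\ln M\geq n^{1/4}$. Choose a history with $m$ pending players and $v>M-1$.

From $v=v^{\rm tr}\leq1+(1-\pi)M$ we get $\pi\leq2/M$, and so $\lambda\geq\ln(M/2)$. By (\ref{eq:Y}), $\Pr(X\geq1,Y=0)\geq1/2$ for large $n$. Hence $v\leq1+M-(M-v_0)/2$, which gives $v_0\geq M-4$. Using (\ref{eq:Y}) again,
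\[
\E[v_Y\mid X=1]\geq(M-4)(1-8m/M)\geq M-4-8n .
\]
On the other hand, dividing (\ref{eq:ic}) by $\lambda\pi$ gives $\E[v_Y\mid X=1]\leq M/\lambda+M_{m-1}$. Together these show that $M_{m-1}/M\geq1-(1+o(1))/\ln M$, and therefore
\[
(\ln M_m)^2-(\ln M_{m-1})^2\leq2\ln M\cdot\ln(M/M_{m-1})\leq2+o(1).
\]
So, for every $m$, the quantity $\max\{(\ln M_m)^2,\sqrt n\}$ exceeds its predecessor by at most $2+o(1)$. Since $\ln M_{k^2}\leq(k^2-1)\ln\frac1q\leq k+1$, we conclude that
\[
(\ln M_n)^2\leq(k+1)^2+\sqrt n+(2+o(1))(n-k^2)=2n-k^2+o(n). \qedhere
\]
\end{proof}

For the lower bound we look at a history whose value is as small as possible relative to the claimed bound. If the load there is high, the players hardly ever leave. If it is low, they are willing to stay idle only because some continuation values are large. Both cases lead to a contradiction.

\begin{lemma}\label{lem:lower}
Fix $\delta\in(0,1)$. For large $n$, every public equilibrium has expected latency at least $\frac12\exp\big(\sqrt{2n-k^2}-2\delta\sqrt n\big)$.
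\end{lemma}

\begin{proof}
Let $\varphi(x)=x/k$ for $0\leq x\leq k^2$, and $\varphi(x)=\sqrt{2x-k^2}$ for $x\geq k^2$. Then $\varphi'=1/\max\{k,\varphi\}$ and $\varphi(x)\leq\min\{x/k,\sqrt{2x}\}$. Put $\Lambda_m=\exp(\varphi(m)-2\delta\sqrt n)$. Let $\gamma>0$ be the infimum of $v/\Lambda_m$ over all feasible histories, where $v$ is the value and $m$ is the number of pending players. It suffices to show that $\gamma\geq1/2$.

Suppose that $\gamma<1/2$, and choose a history with
\begin{equation}\label{eq:min}
v<w+\tfrac12,\qquad\text{where }w=\gamma\Lambda_m .
\end{equation}
Since $v\geq1$, we have $w>1/2$ and $\Lambda_m>1$. Hence $\ell:=\varphi(m)>2\delta\sqrt n$ and $m>2\delta^2n$. Put $\alpha=1/\max\{k,\ell-1\}=o(1)$. On $[m-k,m]$ we have $\varphi\geq\ell-1$, and so $\varphi'\leq\alpha$. At most $k$ players leave in a slot, so the definition of $\gamma$ gives
\[
v_s=we^{-\alpha s}+u_s,\qquad\text{with }u_s\geq0 .
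\]

\textit{Case 1: $\rho\geq\ell-\delta\sqrt n$.} Then $m\pi w\leq ne^{-\delta\sqrt n}=o(1)$. By (\ref{eq:Y}), $v\geq1+(1-m\pi)w=w+1-o(1)$, which contradicts (\ref{eq:min}).

\textit{Case 2: $\rho<\ell-\delta\sqrt n$.} As $\ell\leq\sqrt{2n}$, we have $\rho\leq(1-0.7\delta)\ell$. It follows that $p=O(n^{-1/2})$ and $\lambda=(1+o(1))\rho$. Using $k\ell\leq m$, for large $n$ we get
\begin{equation}\label{eq:slack}
kp\leq1-\delta/2,\qquad\lambda(e^\alpha-1)\leq1-\delta/2 .
\end{equation}
In particular, (\ref{eq:ic}) is an equality and $v=v^{\rm id}$. Also, $g\leq\lambda e^{-\rho}\leq1/e+o(1)$.

Let $\chi=\E[e^{-\alpha Y}\mid X=0]$. By Jensen's inequality, (\ref{eq:Y}) and $\alpha k\leq1$, we have $\chi\geq e^{-g}-o(1)\geq1/2$. The law of $Y$ given $X=0$ is obtained from its law given $X=1$ by adding one player, which raises $Y$ by at most one. So $\E[e^{-\alpha Y}\mid X=1]\leq e^\alpha\chi$. Equality in (\ref{eq:ic}) now gives
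\begin{equation}\label{eq:excess}
\E[u_Y;X=1]\geq w\pi\chi-w(1-e^{-\alpha})\,\E[e^{-\alpha Y};X=1]\geq w\pi\chi\big(1-\lambda(e^\alpha-1)\big).
\end{equation}

Next we transfer this bound to the event $X\neq1$. Let $N$ be the number of other players who do not use channels $2,\dots,k$. It is binomial, and its mean is at least $\delta(m-1)/2=\Omega(n)$ by (\ref{eq:slack}). Let $\mathcal E$ be the event $|N-\E[N]|\leq n^{4/5}$. By Hoeffding's inequality \cite{H63}, $\mathcal E$ fails with probability at most $2\exp(-2n^{3/5})$. For large $n$, we have $u_Y\leq e^{2\sqrt n}$ by Lemma \ref{lem:upper}, and $\pi\geq e^{-2\sqrt n}$. So the complement of $\mathcal E$ contributes only $o(w\pi)$ to the left-hand side of (\ref{eq:excess}).

Condition on all transmissions on channels $2,\dots,k$; these determine $Y$ and $N$. Then $X$ is binomial with $N$ trials of probability $\rho/\E[N]=o(1)$. On $\mathcal E$, the conditional probability that $X=1$ is therefore at most
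\[
\bar g=(1+\varepsilon_n)\,\rho\, e^{-(1-\varepsilon_n)\rho}<\tfrac12,
\]
for a suitable sequence $\varepsilon_n\to0$. Consequently, $\E[u_Y;X\neq1]\geq(1/\bar g-1)\,\E[u_Y;X=1,\mathcal E]$.

When Alice stays idle, the number $S$ of players who leave has mean $kg$. So $\E[e^{-\alpha S}]\geq e^{-g}$, and $v^{\rm id}\geq1+we^{-g}+\E[u_Y;X\neq1]$. Altogether,
\begin{equation}\label{eq:final}
\frac{v-1}w\geq e^{-g}+\Big(\frac1{\bar g}-1\Big)\,\pi\,\Big[\chi\big(1-\lambda(e^\alpha-1)\big)-o(1)\Big].
\end{equation}
We show that the right-hand side is at least $1$, which contradicts (\ref{eq:min}).

By (\ref{eq:slack}), the square bracket is at least $\delta/5$. Since $\bar g\leq2\rho e^{-\rho/2}$, there is a constant $K=K(\delta)$ such that $(1/\bar g-1)\delta/5\geq\lambda$ whenever $\rho>K$. In that case the right-hand side of (\ref{eq:final}) is at least $e^{-g}+g\geq1$.

If $\rho\leq K$, then both $g$ and $\bar g$ equal $(1+o(1))\lambda e^{-\lambda}$, and $\lambda(e^\alpha-1)=o(1)$. The right-hand side of (\ref{eq:final}) is then at least $e^{-g}\big(1+(1-g-o(1))/\lambda\big)$. This is at least $1$ for large $n$, provided that $g+\lambda(e^g-1)$ is at most a constant smaller than $1$. Since $g\leq1/e+o(1)$, we have $e^g-1\leq1.21g$, and so
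\[
g+\lambda(e^g-1)\leq(\lambda+1.21\lambda^2)e^{-\lambda}+o(1)\leq0.96+o(1).
\]
The last step holds because $(\lambda+1.21\lambda^2)e^{-\lambda}$ attains its maximum, about $0.95$, at $\lambda\approx1.67$.
\end{proof}

\begin{theorem}\label{thm:ter}
Let $2\leq k\leq\sqrt n$. Under ternary feedback, public equilibria exist, and each of them has expected latency
\[
\exp\Big((1+o(1))\sqrt{2n-k^2}\Big)\qquad\text{as }n\to\infty,
\]
uniformly in $k$ and in the equilibrium.
\end{theorem}

\begin{proof}
Combine Lemmata \ref{lem:pubexist}, \ref{lem:upper} and \ref{lem:lower}, noting that $\delta$ is arbitrary and $\sqrt{2n-k^2}\geq\sqrt n$.
\end{proof}

\section{Open Problems}

Corollary \ref{cor} excludes Aloha-type FIN-EQ protocols for $n>k^2$. It does not exclude acknowledgement-based protocols whose probabilities depend on the slot or on the channel, but not on the personal history. For one channel, no such protocol is FIN-EQ when $n>1$ \cite{CGNRS16}. It would be interesting to know whether the same holds for every $k$ when $n>k^2$, so that $k^2$ is exactly the point at which selfish players start to need memory.

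We also do not know an explicit protocol for Theorem \ref{thm:exist} beyond the threshold, even for five players and two channels. Nor do we know how the best latency of an acknowledgement-based equilibrium compares with the one in Theorem \ref{thm:ter}.

\begin{thebibliography}{10}

\bibitem{APS90}
D.~Abreu, D.~Pearce, and E.~Stacchetti.
Toward a theory of discounted repeated games with imperfect monitoring.
\textit{Econometrica}, 58(5):1041--1063, 1990.

\bibitem{CCKK23}
G.~Chionas, B.~S. Chlebus, D.~R. Kowalski, and P.~Krysta.
Adversarial contention resolution games.
In \textit{IJCAI}, 2023.

\bibitem{CGNRS16}
G.~Christodoulou, M.~Gairing, S.~Nikoletseas, C.~Raptopoulos, and P.~Spirakis.
Strategic contention resolution with limited feedback.
In \textit{ESA}, pages 30:1--30:16, 2016. arXiv:1606.06580.

\bibitem{CGNRS17}
G.~Christodoulou, M.~Gairing, S.~Nikoletseas, C.~Raptopoulos, and P.~Spirakis.
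A 3-player protocol preventing persistence in strategic contention with limited feedback.
In \textit{SAGT}, 2017. arXiv:1707.01439.

\bibitem{CLP14}
G.~Christodoulou, K.~Ligett, and E.~Pyrga.
Contention resolution under selfishness.
\textit{Algorithmica}, 70(4):675--693, 2014.

\bibitem{CMS18}
G.~Christodoulou, T.~Melissourgos, and P.~G. Spirakis.
Strategic contention resolution in multiple channels.
In \textit{WAOA}, 2018. arXiv:1810.04565.

\bibitem{FMN07}
A.~Fiat, Y.~Mansour, and U.~Nadav.
Efficient contention resolution protocols for selfish agents.
In \textit{SODA}, pages 179--188, 2007.

\bibitem{FL83}
D.~Fudenberg and D.~Levine.
Subgame-perfect equilibria of finite- and infinite-horizon games.
\textit{Journal of Economic Theory}, 31(2):251--268, 1983.

\bibitem{H63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\textit{Journal of the American Statistical Association}, 58(301):13--30, 1963.

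\bibitem{N51}
J.~Nash.
Non-cooperative games.
\textit{Annals of Mathematics}, 54(2):286--295, 1951.

\end{thebibliography}

\end{document}
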